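# Mapping Admissible Calendar Expressions to Minimal Periodic Sets: A Short Proof by Translation Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Time granularities are conveniently defined by algebraic expressions, but reasoning algorithms need them as periodic sets, preferably with a short period. Bettini, Mascetti and Wang showed that Calendar Algebra expressions can be converted into periodic sets of minimal period length. Their result concerns the expressions we call admissible: each operation meets its preconditions, alterations recur with a finite period, and bounds are imposed only in the last step.

This paper gives a short, self-contained proof of that result, with the same period formulas. We view a granularity as a set of points in the plane, so that a period is a translation that preserves the set. Eight of the twelve operations are then covered by one identity and one tabulation procedure. Minimization reduces to finding the least period of a finite word. Each step takes a number of arithmetic operations linear in the period lengths involved.

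## 1. Introduction

People describe recurring times by building on simpler ones. Weeks are made from days, Mondays are picked out of weeks, and a meeting falls on the first Monday of each year. The *Calendar Algebra* of Ning, Wang and Jajodia (2002) formalizes such definitions. A temporal constraint solver needs a different description, consisting of a period and the granules in one period (Bettini, Wang, & Jajodia, 2002). A conversion between the two has to provide a) a reasonably small period for the result of each operation, b) the granules in that period, and c) a reduction to the shortest possible period.

Bettini, Mascetti and Wang (2007), cited below as BMW, meet all three requirements. For a), they prove a transitivity theorem for periodic grouping and analyze the operations in turn. For b), they derive formulas for the labels in one period, mostly by double inclusions that track the granules crossing its ends. For c), they invoke a separate algorithm (Bettini & Mascetti, 2005), which takes time $O(P^{3/2})$ on a representation of period length $P$.

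The goal of this paper is a simpler proof of their result under their restrictions, which are listed in Definition 4. The conversion theorem and the period formulas are due to BMW.

Our contribution is the argument. We describe a granularity by its pairs (time, label), and treat the three requirements as follows.

- For a), eight operations commute with translations, so their results inherit the common periods of their operands. Grouping, shifting and altering each need a short calculation. No transitivity theorem is used.
- For b), we store the label of each time in $1,\dots,P$. A granule that crosses an end of this window needs no special treatment, so no label set has to be determined beforehand.
- For c), the granules are written as a word, and its least period gives the minimal representation. The same argument covers bounded and unbounded granularities, and takes $O(P)$ operations.

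The only outside result we use is a classical string algorithm, and it is needed only for the running time.

Sections 2 and 3 define granularities and the algebra. Section 4 gives the conversion, and Section 5 gives the minimization and the main theorem. Section 6 discusses related work and Section 7 concludes. The proofs are in Appendix A. Appendix B, on which the theorem does not depend, completes the comparison with BMW.

## 2. Formal Notions of Time Granularities

### 2.1 Time Granularities

Every granule in a calendar is a union of granules of a bottom granularity $\bot$, whose labels are all the integers. We identify $\bot(t)$ with the integer $t$ and call it a *time*.

**Definition 1.** A *granularity* is a set $G\subseteq\mathbb Z\times\mathbb Z$ such that
$$
(t,i),(t',i')\in G \text{ and } t\le t' \quad\Longrightarrow\quad i\le i'. \tag{1}
$$
Put $G(i)=\{t:(t,i)\in G\}$. If this set is non-empty, it is a *granule* and $i$ is its *label*. The set of labels is $\mathcal L_G$. We call $G$ *full* if $\mathcal L_G=\mathbb Z$.

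Condition (1) says that granules follow one another in the order of their labels. This is therefore the usual notion of labeled granularity, with empty granules omitted. Equivalently, $G$ is the graph of a nondecreasing partial function from times to labels, known as the *up* operation. We write $g,g',g_1,g_2$ for the functions of $G,G',G_1,G_2$. The function of $\bot$ is the identity.

### 2.2 Granularity Relationships

A *label-aligned subgranularity* of $H$ is obtained by deleting whole granules of $H$ and keeping the labels of the others. We say that $G_2$ *partitions* $G_1$ if the two cover the same times and each granule of $G_2$ lies inside a granule of $G_1$. We abbreviate $\bigcup_{a\le j<b}G(j)$ to $G[a,b)$.

### 2.3 The Periodical Representation

**Definition 2.** A *period* of $G$ is a pair $(P,N)$ of positive integers such that $G+(P,N)=G$. Here $P$ is the *period length* and $N$ is the *period label distance*.

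Equivalently, $G(i+N)=G(i)+P$ for all $i$, or $g(t+P)=g(t)+N$ for all $t$, with both sides defined or both undefined. Positive multiples of a period are periods. Since $G(i)$ entirely precedes $G(i)+P$,
$$
\text{two times in the same granule differ by less than } P. \tag{2}
$$
The map $i\mapsto i+N$ is an increasing bijection of $\mathcal L_G$. It therefore advances every granule by the same number $R$ of places, the number of granules per period.

The *table* of $G$ consists of $P$, $N$ and the entries $g(1),\dots,g(P)$, some of which may be undefined. It gives any value of $g$ in constant time. Throughout, time bounds count arithmetic operations on integers.

BMW store instead the *explicit granules*, those with labels in $[\ell_G,\ell_G+N)$, where $\ell_G$ is the first defined entry of the table. The two formats are interchangeable in time $O(P)$, because each contains exactly one point from each orbit of $G$ under translation by $(P,N)$. To pass between them, reduce either the time modulo $P$ or the label modulo $N$, moving the other coordinate along.

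**Definition 3.** A *periodic representation* of $H$ is the table of a periodic granularity $K$, with bounds $\alpha\le\beta$ (possibly infinite), such that
$$H=\{(t,i)\in K:\alpha\le i\le\beta\}.$$
It is *minimal* if no periodic representation of $H$ has a smaller period length.

Appendix B.2 compares this definition with the wording in BMW.

## 3. Calendar Algebra

We recall the operations of Ning et al. (2002) in the form used by BMW. The result of an operation is denoted by $G'$.

### 3.1 The Grouping-Oriented Operations

*Grouping.* For $G$ full and $m\ge1$, $\mathit{Group}_m(G)$ has granules $G'(i)=G[(i-1)m+1,\,im+1)$.

*Shifting.* For $G$ full and $m\in\mathbb Z$, $\mathit{Shift}_m(G)$ has granules $G'(i)=G(i-m)$.

*Altering-tick.* Let $G_1,G_2$ be full, with $G_2$ partitioning $G_1$, and write $G_1(i)=G_2[b_i,b_{i+1})$. For integers $k$ and $1\le l\le m$, $\mathit{Alter}^m_{l,k}(G_2,G_1)$ has granules
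$$
G'(i)=G_2[b'_i,b'_{i+1}),\qquad b'_i=b_i+k\left\lceil\frac{i-l}{m}\right\rceil . \tag{3}
$$
Thus each granule with $i\equiv l \pmod m$ gains $k$ granules of $G_2$. We require that no granule vanish, that is, that $b'$ be strictly increasing. BMW guarantee this by a lower bound on $k$.

The original definition puts $h=\lfloor (i-l)/m\rfloor+1$. It starts granule $i$ at $b_i+(h-1)k$ if $m$ divides $i-l$, and at $b_i+hk$ otherwise, and ends it at $b_{i+1}-1+hk$. These endpoints are exactly $b'_i$ and $b'_{i+1}-1$.

*Combining.* In $\mathit{Combine}(G_1,G_2)$, the set $G'(i)$ is the union of the granules of $G_2$ contained in $G_1(i)$.

*Anchored grouping.* Let $G_1$ be full and let $G_2$ be a label-aligned subgranularity of it. Then $\textit{Anchored-group}(G_1,G_2)$ has granules $G'(i)=G_1[i,i^+)$ for $i\in\mathcal L_{G_2}$, where $i^+$ is the next label of $G_2$.

### 3.2 The Granule-Oriented Operations

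*Subset.* $\mathit{Subset}_\alpha^\beta(G)$ keeps the granules whose labels satisfy $\alpha\le i\le\beta$. The bounds $\alpha\le\beta$ may be infinite.

*Selecting operations.* The operator $\Delta_k^l$ picks up to $l$ consecutive elements of a finite ordered set, starting at position $k$. Negative positions count from the end. We use only the fact that it selects by position. Each selecting operation keeps some granules of $G_1$, with their labels.

- $\textit{Select-up}(G_1,G_2)$ keeps those that contain a granule of $G_2$.
- $\textit{Select-down}_k^l(G_1,G_2)$ keeps, for each granule $B$ of $G_2$, those picked by $\Delta_k^l$ from the granules of $G_1$ contained in $B$.
- $\textit{Select-by-intersect}_k^l(G_1,G_2)$ does the same with the granules of $G_1$ that meet $B$.

*Set operations.* If $G_1,G_2$ are label-aligned subgranularities of a common granularity, then $G_1\cup G_2$, $G_1\cap G_2$ and $G_1\setminus G_2$ are the ordinary operations on subsets of the plane.

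Every result satisfies (1): either it is contained in a granularity, or its function is that of an operand followed by a nondecreasing map on labels.

**Definition 4.** An expression built from $\bot$ is *admissible* if each operation meets the conditions above (in particular, $m$ is finite in $\mathit{Alter}$), and $\mathit{Subset}$ occurs at most as the outermost operation.

The restrictions on $m$ and on $\mathit{Subset}$ are those of BMW (Section 4.1).

## 4. From Calendar Algebra to Periodical Sets

### 4.1 The Conversion Process

An operation is converted in two steps: we find a period $(P',N')$ of the result, and we fill in its table. These are the two parts of Propositions 1–3. The operands $G,G_1,G_2$ are given by tables with periods $(P,N),(P_1,N_1),(P_2,N_2)$, and are assumed to meet the conditions of the operation.

We also assume that the operands are non-empty. If one is empty, the result is empty or equal to the other operand. The empty granularity has a minimal table with $P=N=1$ and no defined entry.

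### 4.2 The Group and Shift Operations

**Proposition 1.**

1. $\mathit{Group}_m(G)$ has period $\left(\frac{mP}{\gcd(m,N)},\frac{N}{\gcd(m,N)}\right)$, and $\mathit{Shift}_m(G)$ has period $(P,N)$.
2. Their tables are computed in time $O(P')$ from $g'(t)=\lceil g(t)/m\rceil$ and $g'(t)=g(t)+m$, respectively.

### 4.3 The Altering-tick Operation

**Proposition 2.** Let $G'=\mathit{Alter}^m_{l,k}(G_2,G_1)$.

1. $G'$ has the period given by
$$
N'=\operatorname{lcm}\left(N_1,\ m,\ \frac{P_2N_1}{\gcd(P_2N_1,P_1)},\ \frac{N_2m}{\gcd(N_2m,|k|)}\right),\qquad
P'=\frac{N'P_1}{N_1}+\frac{N'kP_2}{mN_2}.
$$
2. Its table can be computed in time $O(P_1+P_2+P')$.

**Example 1.** Take days as the bottom granularity. Julian years are defined by $\texttt{year}=\mathit{Alter}^4_{4,1}(\bot,\mathit{Group}_{365}(\bot))$. Proposition 1 gives the inner expression the period $(365,1)$, and Proposition 2 gives $\texttt{year}$ the period $(1461,4)$.

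### 4.4 The Combining, Anchored Grouping, Selecting and Set Operations

These eight operations are treated together. Four of them compare labels of different operands, and for those we need the labels to advance at the same rate.

**Lemma 1.** If non-empty periodic granularities $G_1,G_2$ are contained in a common granularity, periodic or not, then $N_1/P_1=N_2/P_2$.

**Proposition 3.** Let $G'$ be the result of applying any of the eight operations to $(G_1,G_2)$.

1. $G'$ has the period given by $P'=\operatorname{lcm}(P_1,P_2)$ and $N'=P'N_1/P_1$. For anchored grouping and the set operations, also $N'=P'N_2/P_2$.
2. Its table can be computed in time $O(P')$ from the values of $g_1$ and $g_2$ on $[1-3P',4P']$.

**Example 2.** If day 1 is a Monday, then $\texttt{Monday}=\textit{Select-down}_1^1(\bot,\mathit{Group}_7(\bot))$. It has period $(7,7)$, and the only defined entry of its table is $g(1)=1$. The first Mondays of the years are $\textit{Select-down}_1^1(\texttt{Monday},\texttt{year})$, with period length $\operatorname{lcm}(7,1461)=10227$, or 28 years.

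### 4.5 The Subset Operation and Relabeling

The table of $G$ with the bounds $\alpha,\beta$ is already a representation of $\mathit{Subset}_\alpha^\beta(G)$.

Some applications renumber the granules by consecutive integers. This turns a period $(P,N)$ into $(P,R)$. Suppose label $i$ is to become $j$. Write $i=a+qN$, where $a$ is an explicit label preceded by $\rho$ other explicit labels. Then renumber the distinct entries of the table consecutively, starting from $j-qR-\rho$.

## 5. Minimal Representation

The periods of Section 4 need not be minimal. For example, the union of the odd days and the even days receives period length 2, although it equals $\bot$.

### 5.1 Period Length Minimization

Let $\dots<i_0<i_1<\cdots$ be the labels of a granularity $H$ with finite granules. Define the *corner*, *shape* and *step* of its $j$-th granule by
$$
c_j=(\min H(i_j),\,i_j),\qquad s_j=H(i_j)-\min H(i_j),\qquad d_j=c_{j+1}-c_j .
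$$
The *word* of $H$ is $\cdots s_0d_0s_1d_1\cdots$, where a last granule has no step. The word and one corner determine $H$. As usual, a word has *period* $p$ if any two of its letters that are $p$ places apart are equal.

Let $H\neq\emptyset$ be represented by bounds and by a granularity $K$ with period length $P$ and $R$ granules per period. The minimization has three steps.

1. Take as a *sample* $2R+1$ consecutive granules of $H$, or all of them if there are fewer. Number them $0,\dots,n-1$, and let $u=s_0d_0\cdots s_{n-1}$ be their word. If the sample is all of $H$, put $c_n=(\max H(i_{n-1})+1,\ i_{n-1}+1)$, the earliest possible corner of a further granule.
2. Find the least $r\ge1$ such that $u$ has period $2r$. Both $2R$ and, vacuously, $2n$ are periods of $u$. Hence $r\le\min(R,n)$ and $c_r$ is defined.
3. Let $K^*$ consist of granules $0,\dots,r-1$ and their translates by all integer multiples of $c_r-c_0$.

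**Proposition 4.**

1. $K^*$, with period $c_r-c_0$ and bounds $\inf\mathcal L_H$ and $\sup\mathcal L_H$, is a periodic representation of $H$.
2. This representation is minimal.
3. It can be computed in time $O(P)$.

**Example 3.** The granularity $\mathit{Subset}_1^3(\texttt{year})$ consists of three years of 365 days. Its word has the form $sdsds$, so $r=1$, and the period $(1461,4)$ is reduced to $(365,1)$.

### 5.2 The Conversion Theorem

As in BMW, conversion and minimization alternate. For $\bot$, return the table with $P=N=1$ and $g(1)=1$. For any other expression, convert the operands recursively, apply Section 4 to the outermost operation, and minimize the result.

**Theorem 1.** For every admissible Calendar Algebra expression, this procedure returns a minimal periodic representation of the granularity that the expression denotes. Each operation, including its minimization, takes a number of arithmetic operations linear in the sum of the period lengths of its operands and the period length that Section 4 assigns to its result.

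The bound is in terms of period lengths, which can be exponential in the size of the expression.

## 6. Related Work

Symbolic languages for periodic time include the collections of Leban, McDonald and Forster (1986) and the slices of Niezette and Stevenne (1992). Bettini and De Sibi (2000) compare their expressive power by mapping them to periodic granularities. The periodic-set model and the *up* operation are developed by Bettini, Jajodia and Wang (2000).

The closest work is BMW, which improves the formulas of a preliminary version (Bettini, Mascetti, & Wang, 2004). The periods in our Propositions 1–3 are those of their Propositions 1–8 and 10. Lemma 1 is their Proposition 9, without the assumption that the containing granularity is periodic. Their proofs already translate granules by a common multiple of the operand periods, and identity (4) below isolates what those arguments share. Their label-set formulas are not needed in our proof. Appendix B.1 recovers them, with a small correction to one. Proposition 4 replaces their appeal to Bettini and Mascetti (2005).

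The idea of encoding granularities as words and normalizing the repeating pattern is due to Wijsen (2000). Dal Lago and Montanari (2001) develop it with automata, and Dal Lago, Montanari and Puppis (2007) use periods and borders of words to optimize those automata. Section 5.1 applies the same classical idea to a word that also records the gaps between labels.

Puppis, in the thesis on which his monograph (2010) is based, converts Calendar Algebra into such string representations. As BMW describe it, that conversion is an expressiveness result and does not aim at minimal period length.

## 7. Conclusion and Future Work

We have reproved that admissible Calendar Algebra expressions can be converted into periodic sets of minimal period length, with the period formulas of BMW. The proof rests on translation symmetry, on the bound (2) for the extent of a granule, and on the least period of a word.

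We have not implemented the procedure. With a very fine bottom granularity, tables should presumably be stored as runs of equal entries. It would be useful to compare such an implementation with that of BMW.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

The formulas in Part 2 restate the definitions. They show that shifting preserves every period. They also show that if $(p,mn)$ is a period of $G$, then $(p,n)$ is a period of $\mathit{Group}_m(G)$. Apply this to the period $\frac{m}{\gcd(m,N)}(P,N)$. ∎

### A.2 Proof of Proposition 2

**Part 1.** The four arguments of the lcm ensure, in order, that
$$
\frac{N'}{N_1},\qquad \frac{N'}{m},\qquad q=\frac{N'P_1}{N_1P_2},\qquad q'=\frac{N'k}{mN_2}
$$
are integers. Hence $G_1(i+N')=G_1(i)+qP_2$. Since $b_i=g_2(\min G_1(i))$, we obtain $b_{i+N'}=b_i+qN_2$. By (3),
$$
b'_{i+N'}=b'_i+qN_2+kN'/m=b'_i+(q+q')N_2 .
$$
Here $q+q'>0$, because $b'$ is strictly increasing. The periodicity of $G_2$ now gives $G'(i+N')=G'(i)+(q+q')P_2=G'(i)+P'$.

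**Part 2.** Record the first time of each explicit granule of $G_1$ and $G_2$, in time $O(P_1+P_2)$. Each $b'_i$, and the time $t_0=\min G_2(b'_1)$, can then be found in constant time. By Part 1, the granules of $G'$ in $[t_0,t_0+P')$ are $G'(1),\dots,G'(N')$, so $N'\le P'$. Sweep this interval and the list $b'_1<\dots<b'_{N'+1}$ together, setting $g'(t)=i$ when $b'_i\le g_2(t)<b'_{i+1}$. Translating the resulting points by multiples of $(P',N')$ into the times $1,\dots,P'$ gives the table. ∎

### A.3 Proof of Lemma 1

Take multiples $(p,n_1)$ and $(p,n_2)$ of the two periods that have the same length $p$. Choose $(t_1,i_1)\in G_1$ and $(t_2,i_2)\in G_2$, where by symmetry $t_1\le t_2$. Applying (1) to their translates gives $i_1+qn_1\le i_2+qn_2$ for every $q\in\mathbb Z$. Hence $n_1=n_2$. ∎

### A.4 Proof of Proposition 3

**Part 1.** Each of the eight operations $F$ satisfies
$$
F\bigl(G_1+(p,n_1),\ G_2+(p,n_2)\bigr)=F(G_1,G_2)+(p,n_1), \tag{4}
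$$
provided that $n_1=n_2$ in the case of anchored grouping and the set operations.

Indeed, combining and selecting use only unions, inclusions and intersections of granules, and the order of the granules within $G_1$. All of these are respected when time is translated by $p$ and each operand has a constant added to its labels. The result takes its labels from $G_1$, so they increase by $n_1$. In the other four cases both operands undergo the same translation of the plane. This commutes with $\cup$, $\cap$ and $\setminus$, and sends consecutive labels $i,i^+$ of $G_2$ to consecutive labels.

Now take $p=P'$, $n_1=P'N_1/P_1$ and $n_2=P'N_2/P_2$. Lemma 1 gives $n_1=n_2$ where this is required. Both operands are fixed by their translations, so (4) reads $G'=G'+(P',N')$.

**Part 2.** Let $1\le t\le P'$. For a set operation, $g'(t)$ is read from $g_1(t)$ and $g_2(t)$. For anchored grouping, $g'(t)$ is defined exactly when $g_1(t)$ is, and equals the last value taken by $g_2$ at or before $t$. That value is taken after $t-P'$, so one sweep suffices.

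For combining and selecting, $g'(t)$ is either $g_1(t)$ or undefined. Which case holds depends only on the granule $A$ of $G_1$ containing $t$, the granules $B$ of $G_2$ that meet $A$, and the granules of $G_1$ that meet those $B$. By (2), all of these lie within distance $3P'$ of $t$. We may therefore cut both operands down to the times $[1-3P',4P']$ and apply the definition to these finite sets.

To do this in linear time, scan the window once, counting the size of each granule and the occurrences of each pair $(g_1(t),g_2(t))$. By (1), the pairs arrive sorted in both coordinates. Two granules meet exactly when their pair occurs. One is contained in the other exactly when its size equals the number of occurrences. This yields all the inclusions, and all the ordered lists to which $\Delta_k^l$ is applied. ∎

### A.5 Proof of Proposition 4

**Part 1.** The points of granules $0,\dots,r-1$ lie in the half-open rectangle from $c_0$ to $c_r$. The translates of this rectangle by multiples of $c_r-c_0$ follow one another in both coordinates. Hence $K^*$ is a granularity with period $c_r-c_0$. Since $u$ has period $2r$, the sample is a run of consecutive granules of $K^*$. If the sample is all of $H$, we are done.

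Otherwise $u$ has length $4R+1$. Let $w$ be the word of $K$. The equality $w_j=w_{j+2r}$ holds at $4R+1-2r>2R$ consecutive positions $j$. Since $w$ has period $2R$, it holds at every position. Thus $K$ and $K^*$ have the same word, read from the same corner $c_0$, and $K^*=K$.

**Part 2.** Let $K'$ give any representation of $H$, with $r'$ granules per period. The sample is a run of consecutive granules of $K'$, and we extend its numbering to all of $K'$. The word of $K'$ has period $2r'$. So does $u$, and hence $r'\ge r$. The period length of $K'$ is the distance from the start of its granule $0$ to the start of its granule $r'$. The latter starts no earlier than the time coordinate of $c_r$. So this length is at least that of $K^*$.

**Part 3.** The extreme labels of $H$ are found by examining the residue class modulo the label distance of each of the $R$ explicit labels of $K$. The sample spans at most $3P$ times, so it can be listed in time $O(P)$.

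A *border* of a word is a proper prefix that is also a suffix. The longest border can be found in linear time using only equality tests on letters (Knuth, Morris, & Pratt, 1977). If the longest border of $u$ has length $b>0$, then $2r=|u|-b$. Otherwise $r=n$.

To make each test take constant time, spell each shape as a bracketed increasing list of integers. The spelled word has length $O(P)$. Its non-empty borders begin with an opening bracket and end with a closing one, so they correspond to those of $u$. Finally, $K^*$ has period length at most $P$, so its table is filled in time $O(P)$. ∎

### A.6 Proof of Theorem 1

We use induction on the expression. The table of $\bot$ is correct and minimal. By admissibility, no proper subexpression contains $\mathit{Subset}$, so the operands are returned as tables with no finite bounds. Propositions 1–3, or Section 4.5 for $\mathit{Subset}$, give a representation of the result. Proposition 4 makes it minimal, and introduces no finite bound if there was none. Empty operands and results are handled as in Section 4.1. The cost is the sum of the bounds in these propositions. ∎

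## Appendix B. Comparison with the Original Statements

### B.1 The Label Sets

Let $G'\neq\emptyset$ and $W=[1,P']$. Write $\hat{\mathcal L}'=g'(W)$, $\hat{\mathcal L}_1=g_1(W)$ and $\hat{\mathcal L}_2=g_2(W)$. BMW give formulas for $\ell_{G'}$ or $\hat{\mathcal L}'$, which can be read off as follows.

- Grouping, shifting and altering preserve the set of covered times. Evaluating $g'$ at the first positive one shows that $\ell_{G'}$ is, respectively, $\lceil\ell_G/m\rceil$, $\ell_G+m$, and the label of the granule of $G'$ containing $G_2(\ell_{G_2})$.
- For combining, $G'(i)$ meets $W$ exactly when $G_1(i)$ contains some $G_2(j)$ with $j\in\hat{\mathcal L}_2$.
- For anchored grouping, $\hat{\mathcal L}'$ is obtained by rounding the interval $\hat{\mathcal L}_1$ down to labels of $G_2$. This gives $\hat{\mathcal L}_2$, together with the preceding label of $G_2$ if $\ell_{G_1}\ne\ell_{G_2}$.
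- For a set operation, $\hat{\mathcal L}'$ is the same operation applied to $\hat{\mathcal L}_1$ and $\hat{\mathcal L}_2$.
- For selecting, $\hat{\mathcal L}'=\mathcal L_{G'}\cap\hat{\mathcal L}_1$. In *Select-down*, a granule $B$ that selects a label in $\hat{\mathcal L}_1$ must itself meet $W$, so only such $B$ need be examined.

Proposition 8 of BMW also restricts *Select-by-intersect* to granules $B$ that meet $W$. This can omit a label at the edge of the window. For example, let $G_1(j)=\{2j-2,2j-1\}$, let $G_2(i)=\{i\}$ for even $i$, and let $k=l=1$. Then $G'=G_1$, $P'=2$ and $\hat{\mathcal L}'=\{1,2\}$, whereas the restricted formula gives $\{2\}$.

The restricted formula still finds every label modulo $N'$, because a time shared by $B$ and a granule it selects can be translated into $W$. The period formula is unaffected.

### B.2 The Notion of Minimality

Definition 5 of BMW asks that granules repeat forward under $v=(P,N)$, within the bounds. It also asks that a first granule, if there is one, repeat at least once.

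Suppose that $H$ is infinite and represented by $K$. Any point of $K$ can be moved by periods of $K$ arbitrarily far inside $H$, so forward repetition gives $K+v\subseteq K$. Translation by $v$ then acts injectively on the finitely many orbits of $K$ under its given period, and hence $K+v=K$. Conversely, every representation of $H$ gives such a repetition. The two notions of minimality therefore agree.

For finite $H$, the minimum has to be taken over pairs that do yield a representation, as in Definition 3. For example, the days $0,2,3,4,5$ repeat forward under $(2,2)$, but any representation of period length 2 would also contain day 1.

If some representation of a finite $H$ repeats the first granule within $H$, then so does ours, because $r\le r'$ in A.5. If none does, as for a single granule, Theorem 1 still returns a representation that is minimal in the sense of Definition 3.
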